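# The price of universality for non-ergodic methods for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal methods for monotone variational inequalities adapt to an unknown Hölder exponent and constant at no cost in the rate, but their guarantees concern an averaged point. We show that adaptation has a polynomial price when the guarantee must hold at every point where the operator is evaluated. We consider deterministic methods with an exact oracle, in Euclidean spaces of arbitrary dimension, and measure accuracy by the Minty gap. If the test points converge at the rate $O(1/k)$ on all Lipschitz operators, then on bounded operators no output of the method can be guaranteed accuracy better than order $1/\ln k$. More generally, no method has the best test-point exponent for two different Hölder classes. For each $\tau\in(0,1]$ we construct a universal method whose test points have exponent arbitrarily close to $\min\{\tau(1+\nu)/2,\ 1-\tau(1-\nu)\}$ for all Hölder exponents $\nu$. These curves give the exact trade-off between any Hölder class and the Lipschitz class, and among all classes with $\nu\le 1/3$.

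**Keywords:** Variational inequality; Hölder continuous operator; Universal method; Last iterate; Lower bound

## 1 Introduction

For a monotone variational inequality (VI) with a $\nu$-Hölder operator, Mirror Prox reaches a gap of order $k^{-(1+\nu)/2}$ after $k$ oracle calls (Nemirovski, 2004). Nesterov (2007) asked for a method that finds the actual smoothness by itself. Such universal methods were developed by Bach and Levy (2019) and Stonyakin et al. (2022). Klimza et al. (2024) proposed a universal proximal mirror method without line search, and Chakraborty et al. (2026) revisited and extended its analysis. These methods return an average of their test points.

When the test points are actions in a game, they have to be good themselves. In convex minimization this can be arranged at the optimal rate (Nesterov and Shikhman, 2015; Cutkosky, 2019). For Lipschitz VIs, the last iterate of the extragradient method is slower than the average (Golowich et al., 2020), but anchoring restores the rate $1/k$ (Yoon and Ryu, 2021). Shen and Kılınç-Karzan (2026) study parameter-free non-ergodic methods. Zhang (2026) gives last-iterate rates for Hölder operators, with steps that use the exponent. This raises the question of whether the guarantee of Klimza et al. can be improved so that it holds for the test points, at the best possible rate for every $\nu$ at once.

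We show that it cannot. The closest results we know rely on noise. Fiegel et al. (2026) prove lower bounds for played points under bandit feedback, and Carmon and Hinder (2024) bound the price of adaptivity in stochastic optimization. In continuum-armed bandits, adaptation to Hölder smoothness is impossible (Locatelli and Carpentier, 2018), and the admissible rates form a one-parameter family (Hadiji, 2019). Our results have the same shape, although our oracle is exact.

### 1.1 Contributions

All statements concern deterministic methods and bounds that do not depend on the dimension. Put
$$\alpha_\tau(\nu)=\min\Big\{\frac{\tau(1+\nu)}2,\ 1-\tau(1-\nu)\Big\}.$$

- If the test points converge as $k^{-\tau}$ on Lipschitz operators, with $\tau\le1$, then no output of the method has an exponent above $1-\tau(1-\nu)$ on $\nu$-Hölder operators. For $\tau=1$ and $\nu=0$ the lower bound is of order $1/\ln k$. Theorem 1 also covers guarantees on other Hölder classes.
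- A universal method attains $\alpha_\tau(\nu)$ for all $\nu$, up to an arbitrarily small loss in the exponent (Theorem 2).
- The curves $\alpha_\tau$ describe all attainable test-point exponents on every pair of classes $\{\nu,1\}$, and on the interval $[0,1/3]$ (Corollary 1).
- No method attains the best test-point exponents of two different classes (Corollary 2).

### 1.2 Paper Organization

Sect. 2 describes the model. Sect. 3 contains the lower bounds. Sect. 4 presents the method and the resulting trade-off.

## 2 Preliminaries and Problem Statement

Let $Q\subset\mathbb R^n$ be compact and convex with diameter $D$, and let $g:Q\to\mathbb R^n$ be continuous and monotone. Norms are Euclidean, $P_S$ is the projection onto $S$, and $|x|_+=\max\{0,x\}$. We measure accuracy by
$$\operatorname{Gap}_g(x)=\max_{u\in Q}\langle g(u),x-u\rangle .$$
Let $L_\nu$ be the least constant with $\|g(x)-g(y)\|\le L_\nu\|x-y\|^\nu$ on $Q$, and set
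$$H_\nu(g)=D\max\Big\{\max_Q\|g\|,\ L_\nu D^\nu\Big\}.$$
If $g$ has a zero in $Q$, then $H_\nu(g)=L_\nu D^{1+\nu}$.

A *method* knows $Q$, chooses *test points* $x_1,x_2,\ldots\in Q$ deterministically, and observes $g(x_k)$. It receives no other information about $g$. Every oracle call counts as a test point, including the trials of a line search. After $T$ calls the method may *output* any $\widehat x_T\in Q$.

A method has **rate $a$ on class $\nu$** if, for some $C\ge1$,
$$\operatorname{Gap}_g(x_k)\le C H_\nu(g)\,k^{-a}\tag{1}$$
for all $k$, all dimensions and all $g$. The lower bounds use (1) only on Euclidean balls, and only for Lipschitz operators with a zero in the ball.

We call two exponents $\nu\le\kappa$ **linked** if $\kappa=1$ or $\kappa\le\frac{1+3\nu}{3+\nu}$. Every exponent is linked to itself and to $1$. Any two exponents in $[0,1/3]$ are linked.

## 3 Lower bounds for universal methods

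By rescaling, we take $Q$ to be the ball of radius $3$ centered at the origin. In this section $\lesssim$ hides absolute constants, and $\Delta$ denotes the difference between the values at two points.

The idea is as follows. A guarantee on a smooth class confines the test points to a region where a hard operator is small. Outside that region we clip the operator, which greatly reduces $H_\nu$. The method never sees the change, so it cannot profit from it. We will construct Lipschitz monotone operators $h$, with a zero in $Q$, such that
$$\operatorname{Gap}_h(\widehat x_T)\ \ge\ c\,H_\nu(h)\,T^{-\tau\nu}\Big(\sum_{k=1}^Tk^{-\tau}\Big)^{-1},\tag{2}$$
where $c>0$ depends only on the constant $C$ in (1).

### 3.1 Auxiliary lemmas

Call $g:\mathbb R^d\to\mathbb R^d$ a *chain* if the coordinates are split into ordered layers with the following property: if $x$ vanishes outside the first $k-1$ layers, then $g(x)$ vanishes outside the first $k$. The next lemma is the standard resisting oracle; see Carmon et al. (2020).

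**Lemma 1.** *Let $g$ be a continuous monotone chain and $n\ge d+T+1$. For every method there is $U\in\mathbb R^{n\times d}$ with orthonormal columns such that, on the operator $Ug(U^\top\cdot)$, the vector $U^\top x_k$ vanishes outside the first $k-1$ layers for $k\le T+1$. Here $x_{T+1}$ stands for $\widehat x_T$.*

*Proof.* Once $x_k$ is known, choose the columns of layer $k$ orthogonal to $x_1,\dots,x_k$ and to the earlier columns. The answer at $x_k$ uses only columns already chosen. At the end, choose the remaining columns orthogonal to all $T+1$ points and to the earlier columns. ∎

This embedding preserves gaps and the constants $H_\nu$, so we identify $x_k$ with $U^\top x_k$. Any operator that agrees with $g$ at $x_1,\dots,x_{k-1}$ produces the same $x_1,\dots,x_k$.

**Lemma 2 (clipping).** *Let $g:\mathbb R^d\to\mathbb R^d$ be continuous and monotone, with a zero, and suppose that*
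$$\|\Delta g\|\le\Lambda\|\Delta x\|+\min\big\{B,\sqrt{L\langle\Delta g,\Delta x\rangle}\big\}.\tag{3}$$
*For each $\beta>0$ there is a monotone $h$ such that $\|h\|\le2\beta$, $h=g$ wherever $\|g\|\le\beta$, and*
$$\|\Delta h\|\le7\Lambda\|\Delta x\|+4\min\{B,L\|\Delta x\|\}.\tag{4}$$
*The operator $g$ also satisfies (4).*

*Proof.* Let $\pi$ be the projection onto the ball of radius $\beta$, and let $\mathcal N$ be the normal cone of the ball of radius $2\beta$. Put $R=(\mathrm{Id}-\pi)/(2\Lambda)+\mathcal N$.

The point $0$ lies in the domain of $g^{-1}$ and in the interior of the domain of $R$. Hence $g^{-1}+R$ is maximal monotone. It is surjective because its domain is bounded. (Both facts are in Bauschke and Combettes, 2017.) So for each $x$ there are $v$ and $p\in R(v)$ with $v=g(x-p)$. Set $h(x)=v$.

For two such triples,
$$\langle\Delta v,\Delta x\rangle=\langle\Delta v,\Delta x-\Delta p\rangle+\langle\Delta v,\Delta p\rangle,$$
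and both terms are nonnegative.

If $\|v\|,\|v'\|<2\beta$, then $\|\Delta p\|\le\|\Delta v\|/(2\Lambda)$, and (3) gives
$$\|\Delta v\|\le2\Lambda\|\Delta x\|+2\min\big\{B,\sqrt{L\|\Delta v\|\|\Delta x\|}\big\}.$$
This implies (4). The same inequality holds for $g$.

If $\|v\|=2\beta$, then $2\|\pi v-\pi v'\|^2\le\|v-v'\|^2$, as one checks separately for $\|v'\|\le\beta$ and $\|v'\|\ge\beta$. Therefore $\langle\Delta v,\Delta x\rangle\ge\langle\Delta v,\Delta p\rangle\ge\|\Delta v\|^2/(7\Lambda)$, which again gives (4).

In particular $h$ is single-valued. If $\|g(x)\|\le\beta$, we may take $p=0$. ∎

### 3.2 Analysis for a Lipschitz guarantee

We use a bilinear chain, as in Ouyang and Xu (2021), but its links become stiffer with time.

**Lemma 3.** *Suppose that a method has rate $a>0$ on class $1$, and let $\tau=\min\{1,a\}$. Then for each $T$ there is an operator $h$ that satisfies (2) for all $\nu\in[0,1]$.*

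*Proof.* Let $X=(y_1,v_1,\dots,y_{2T},v_{2T})$, with one coordinate per layer. Put $\gamma=(\sum_{i\le2T}i^{-\tau})^{-1/2}$, $v_0=\gamma$, $y_{2T+1}=0$, and
$$G_{y_i}=v_i-v_{i-1},\qquad G_{v_i}=y_{i+1}-y_i .$$
Let $W$ multiply $y_i$ and $v_i$ by $i^{\tau/2}$, and define $g(x)=WG(Wx)$. This is an affine chain with skew-symmetric linear part. Apply Lemma 1 to it.

For $k\le T$, let $g^k$ be the same operator built from the first $k$ pairs only. It agrees with $g$ at $x_1,\dots,x_k$ and is $2k^\tau$-Lipschitz. It has a zero $x^*$ with $\|x^*\|\le1$, given by $y=0$, $v_i=\gamma$. Skew-symmetry gives $\langle g^k(u),x-u\rangle=\langle g^k(x),x^*-u\rangle$, so $\operatorname{Gap}_{g^k}(x)\ge\|g^k(x)\|$. By (1),
$$\|g(x_k)\|\le\operatorname{Gap}_{g^k}(x_k)\le72\,C\,k^{\tau-a}\le72\,C .$$

Clip $g$ at $\beta=72C$, using Lemma 2 with $B=0$. The method has the same run on the resulting operator $h$. Also $H_\nu(h)\lesssim\beta^{1-\nu}T^{\tau\nu}$.

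It remains to bound the gap at $X=W\widehat x_T$. Consider two points:

- $Y$ has $y=0$ and $v_i=2\gamma$;
- $Y'$ has $v=0$ and $y_i=\gamma\min\{1,(2T+1-i)/T\}$.

Their preimages under $W$ lie in $Q$. At both, $\|g\|\le\sqrt3$, so $h=g$ there. Since $X$ has $v_i=0$ for $i>T$,
$$\langle G(Y),X-Y\rangle=\gamma y_1,\qquad\langle G(Y'),X-Y'\rangle=\gamma^2-\gamma y_1,$$
where $y_1$ is the first coordinate of $X$. Hence $\operatorname{Gap}_h(\widehat x_T)\ge\gamma^2/2$, and (2) follows. ∎

### 3.3 Analysis for a Hölder guarantee

A guarantee on a class $\kappa<1$ confines the test points less tightly. We therefore insert $m_i$ extra layers between $y_i$ and $v_i$. They multiply the time needed to pass the link by about $m_i$, but they multiply the force on it by only $\sqrt{m_i}$.

Fix integers $m_1,\dots,m_I\ge1$ and weights $1=\Lambda_1\le\dots\le\Lambda_I$ with $\Lambda_{i+1}\le4\Lambda_i$. Fix $\gamma>0$ with $\gamma^2\sum_i\Lambda_i^{-1}\le1$. Block $i$ of the vector $X$ consists of $y_i,v_i\in\mathbb R$, $z_i\in\mathbb R^{m_i}$ and $b_i\in\mathbb R^{m_i+3}$. With $y_{I+1}=0$, put
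$$f_i=y_i-y_{i+1},\qquad u_i=(y_i,z_i,v_i,y_{i+1}),$$
$$\mathcal K_i=\{(y,z,v,y'):\ y\ge y'\ge0,\ \ \sqrt{m_i}\,z_j\ge v\ge0\ \ \forall j\},$$
$$p_i=(\mathrm{Id}-P_{\mathcal K_i})(u_i+b_i),\qquad e_i=\operatorname{dist}(u_i,\mathcal K_i).$$
The vector $b_i$ acts as an augmented Lagrangian multiplier for the cone $\mathcal K_i$.

Each block also has auxiliary variables $d\in\mathbb R^m_+$, $t\ge0$ and $0\le F'\le F$. We omit the block index when convenient, and write $y'=y_{i+1}$, $q=\sum_jd_j$ and $\omega=(\sqrt m\,d,F,F')$. For a given $X$, the auxiliary variables solve the VI with the operator
$$\begin{aligned}\Phi_{d_j}&=\textstyle\sum_{l\le j}d_l-t-f+F+\sqrt m\,z_j,&\Phi_t&=t-v-f+q,\\ \Phi_F&=F/\sqrt m-q+y,&\Phi_{F'}&=F'/\sqrt m-y',\end{aligned}$$
subject to the constraints above and the *cap* $\sum_i\Lambda_i\|\omega_i\|^2\le\beta_0^2$, where $\beta_0\in[1,\infty]$. In one block, the quadratic form of $\Phi$ is
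$$\tfrac12(\|d\|^2+q^2)+t^2+(F^2+F'^2)/\sqrt m .$$
So the solution exists, is unique, and is Lipschitz in $X$.

With $t_0=\gamma$ and $F_0'=0$, define
$$G_{y_i}=t_i-t_{i-1}+f_i-F_i+F'_{i-1},\quad G_{z_i}=-\sqrt{m_i}\,d_i,\quad G_{v_i}=v_i-t_i,\quad G_{b_i}=b_i-p_i,$$
and then add $p_i$ to the components listed in $u_i$, omitting $y_{I+1}$. Finally, let $g(x)=WG(Wx)$, where $W$ multiplies block $i$ by $\sqrt{\Lambda_i}$.

**Lemma 4.**

*(a) The operator $g$ is monotone and has a zero of norm at most $\sqrt2$. It satisfies (3) with $\Lambda\lesssim\Lambda_I$, $B\lesssim\beta_0$ and $L\lesssim\max_i\Lambda_im_i$.*

*(b) For $\beta_0=\infty$ it is a chain with layers $y_1\mid z_{11}\mid\dots\mid z_{1m_1}\mid(v_1,y_2)\mid z_{21}\mid\cdots$. Each coordinate of $b_i$ joins the layer of the corresponding coordinate of $u_i$.*

*(c) The auxiliary solution computed without the cap satisfies $\|\omega_i\|\lesssim\sqrt{m_i}(|f_i|+e_i)$. For every $\beta_0$ and $x\in Q$, this solution also satisfies*
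$$\Big(\sum_i\Lambda_i\|\omega_i\|^2\Big)^{1/2}\lesssim\max_i\sqrt{m_i}\ \operatorname{Gap}_g(x).$$

*(d) For $x\in Q$, $\ \|g(x)\|\lesssim\beta_0+\operatorname{Gap}_g(x)+\sqrt{\Lambda_I\operatorname{Gap}_g(x)}$.*

*Proof.* (a) We use three facts:

- the pairing of $\Delta\Phi$ with the difference of the auxiliary solutions is nonpositive;
- $\langle\Delta p_i,\Delta u_i+\Delta b_i\rangle\ge\|\Delta p_i\|^2$;
- $\sum_i\Delta y_i\Delta f_i\ge\frac12\sum_i(\Delta f_i)^2$.

Inserting them into $\langle\Delta g,\Delta x\rangle=\langle\Delta G,\Delta X\rangle$ gives
$$\langle\Delta g,\Delta x\rangle\ge\sum_i\Big[\frac{\|\Delta\omega_i\|^2}{2m_i}+(\Delta t_i-\Delta v_i)^2+\frac{(\Delta q_i-\Delta f_i)^2}2+\|\Delta p_i-\Delta b_i\|^2\Big].\tag{5}$$
Let $\Omega^2=\sum_i\Lambda_i\|\Delta\omega_i\|^2$. The definition of $G$ gives
$$\|\Delta g\|\lesssim\Lambda_I\|\Delta x\|+\Omega+\sqrt{\Lambda_I}\,\|\Delta t-\Delta v\|.$$
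By (5), the last term is at most $(\Lambda_I\|\Delta g\|\|\Delta x\|)^{1/2}$, so Young's inequality absorbs it. Moreover, $\Omega\le2\beta_0$ and $\Omega^2\le2\max_i\Lambda_im_i\langle\Delta g,\Delta x\rangle$. This proves (3).

For $\lambda\in\mathbb R^I_+$, let $Y(\lambda)$ have $y=0$, $b=0$ and $v_i=\sqrt{m_i}\,z_{ij}=\gamma+\lambda_i$. At this point $t=v$, $\omega=0$ and $p=0$. The only nonzero components of $G$ are $G_{y_i}=\lambda_i-\lambda_{i-1}$, where $\lambda_0=0$. Thus $W^{-1}Y(0)$ is the required zero.

(b) Without the cap, put $c_0=t+f-F$ and $c_j=\min\{c_{j-1},\sqrt m z_j\}$. The auxiliary VI then reads $d_j=c_{j-1}-c_j$ and
$$q=\big|t+f-F-\sqrt m\min_jz_j\big|_+,\quad t=|v+f-q|_+,\quad(F,F')=\sqrt m\,P_{\{0\le F'\le F\}}(q-y,y').\tag{6}$$
A block with zero input has zero output.

Suppose that $v=y'=0$ and $z_l=0$ for $l>j$, where $0\le j<m$. Then $c_{j+1}\le0$, so $d_l=0$ for $l>j+1$. Also $F'=0$ and $F=\sqrt m\,|q-f|_+$. If $t>0$, then $q=f-t<f$, so $F=0$ and $q\ge t+f$, a contradiction. Hence $t=0$.

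The cone $\mathcal K_i$ is preserved when the last layers are set to zero. Therefore $p_i$ vanishes on any final layers on which $u_i+b_i$ vanishes. Together these facts prove (b).

(c) The projection in (6) vanishes at $(-y,y')$ when $y\ge y'\ge0$. Hence $\|(F,F')\|\le\sqrt m(q+e)$. Optimality in the direction $(1,1)$ gives $q\le f+2F/\sqrt m$. If $q>0$, then (6) gives
$$F\le t+f-\sqrt m\min_jz_j\le2|f|+|v|_+-\sqrt m\min_jz_j\le2|f|+2\sqrt m\,e .$$
Thus $q\le5|f|+4e$ in all cases. Since $\|d\|\le q$, the first claim follows.

If $\sum_i\lambda_i^2/\Lambda_i\le1$, then $W^{-1}Y(\lambda)\in Q$. Testing the gap there gives $\operatorname{Gap}_g(x)\ge\sum_i\lambda_if_i$. In particular,
$$\operatorname{Gap}_g(x)\ge\Big(\sum_i\Lambda_i|f_i|_+^2\Big)^{1/2},\qquad\operatorname{Gap}_g(x)\ge\gamma y_1.\tag{7}$$
Next, test at a point with all $u_i=0$ and with $b_i$ in the polar cone of $\mathcal K_i$. There $p_i=b_i$ and the auxiliary variables vanish. This gives $\operatorname{Gap}_g(x)\ge\sum_i\langle b_i,u_i\rangle-\gamma y_1$, where $u_i$ and $y_1$ refer to $Wx$. Maximizing over $\sum_i\|b_i\|^2/\Lambda_i\le1$ and using (7), we obtain
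$$\Big(\sum_i\Lambda_ie_i^2\Big)^{1/2}\le2\operatorname{Gap}_g(x).$$
Since $|f_i|\le|f_i|_++\sqrt2e_i$, the second claim follows.

(d) Let $x^*$ be the zero from (a), and put $u=x^*-g(x)/\|g(x)\|\in Q$. Monotonicity gives $\langle g(x),x-u\rangle\ge\|g(x)\|$. Test the gap at $x+\vartheta(u-x)$ and use (4). For every $\vartheta\in(0,1]$ we get
$$\|g(x)\|\lesssim\operatorname{Gap}_g(x)/\vartheta+\Lambda_I\vartheta+\beta_0 .$$
Now optimize over $\vartheta$. ∎

These lemmas yield the main lower bound.

**Theorem 1.** *Let $\nu,\kappa\in[0,1]$, and suppose that a deterministic method has rate $a>0$ on class $\kappa$. Put $\zeta=1$ if $\kappa=1$, and $\zeta=\min\{\kappa,\frac{1+3\nu}{3+\nu}\}$ otherwise. Let*
$$\tau=\min\Big\{1,\frac{2a}{1+2\kappa-\zeta}\Big\}.$$
*Then for every $T$ and every output rule, (2) holds for some Lipschitz monotone operator $h$ with a zero in a ball of dimension $O(T)$. In particular, any rate of the method on class $\nu$ is at most $1-\tau(1-\nu)$.*

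*Proof.* The case $\kappa=1$ is Lemma 3, so let $\kappa<1$.

*Parameters.* Let $\beta_0$ be a large absolute constant, and let $C_1$ be a large absolute multiple of $C^2$. Starting from $k_1=1$, define
$$s_i=\min\{1,C_1k_i^{-\tau}\},\quad\Lambda_i=s_i^{-\zeta},\quad m_i=\lfloor s_i^{\zeta-1}\rfloor,\quad k_{i+1}=k_i+m_i+1 .$$
Stop at the index $N$ with $k_N\le T+1<k_{N+1}$. Append $N$ blocks with $m_i=1$ and $\Lambda_i=\Lambda_N$. Put $\gamma^{-2}=\sum_{i\le2N}\Lambda_i^{-1}$.

For $i\le N$ we have $m_i\le k_i$, so $k_{i+1}\le3k_i$ and $\Lambda_{i+1}\le3\Lambda_i$. Also $\Lambda_im_i\le1/s_i$, $\Lambda_i^{-1}\le2m_is_i$, and $N(m_N+1)\ge T+1$. Consequently,
$$\gamma^{-2}\lesssim C_1\sum_{k\le T}k^{-\tau},\qquad s_N\ge(T+1)^{-\tau},\qquad\Lambda_N\le2N.\tag{8}$$
Apply Lemma 1 to the uncapped chain with $2N$ blocks. Let $g^I$ denote the capped operator built from the first $I$ blocks.

*The cap is inactive at all test points.* We argue by induction on $k\le T$. Choose $I$ with $k_I\le k<k_{I+1}$. By the induction hypothesis and Lemma 4(b), $g^I$ agrees with the uncapped chain at $x_1,\dots,x_{k-1}$. So (1) applies to $g^I$ and $x_k$. Lemma 4(a) and (4) give $H_\kappa(g^I)\lesssim s_I^{-\kappa}$.

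If $s_I<1$, then $k^{-a}\le(s_I/C_1)^{(1+2\kappa-\zeta)/2}$. Therefore
$$\sqrt{m_I}\,\operatorname{Gap}_{g^I}(x_k)\lesssim C\,s_I^{-(1+2\kappa-\zeta)/2}k^{-a}\le C\,C_1^{-1/2}\le1 .$$
If $s_I=1$, then $m_I=1$ and $\operatorname{Gap}_{g^I}(x_k)\le H_\kappa(g^I)\lesssim1$. In this second case all blocks up to $I$ have $m_i=\Lambda_i=1$, so the first claim of Lemma 4(c) bounds the uncapped auxiliary solution by an absolute constant. We fix $\beta_0$ above that constant, and then choose $C_1$ so that the second claim of Lemma 4(c) handles the case $s_I<1$. Thus the cap is inactive at $x_k$.

*Clipping.* In both cases $\operatorname{Gap}_{g^I}(x_k)\lesssim m_I^{-1/2}$. By Lemma 4(d), all answers have norm at most
$$\beta=A\big(1+s_N^{(1-3\zeta)/4}\big),$$
where $A$ is a sufficiently large absolute constant. Clip $g^{2N}$ at this level. The method has the same run on the resulting operator $h$, and
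$$\|\Delta h\|\lesssim\min\{\beta,\Lambda_N\|\Delta x\|\}+\min\{1,\|\Delta x\|/s_N\}.$$
The condition $\zeta\le\frac{1+3\nu}{3+\nu}$ is equivalent to $\zeta\nu+(3\zeta-1)(1-\nu)/4\le\nu$. Hence
$$H_\nu(h)\lesssim\beta^{1-\nu}\Lambda_N^\nu+s_N^{-\nu}\lesssim s_N^{-\nu}\lesssim T^{\tau\nu}.\tag{9}$$

*The final gap.* The point $X=W\widehat x_T$ vanishes in all blocks $i>N$. At $W^{-1}Y(\gamma,\dots,\gamma)$ the operator has norm $\gamma\le1$, so it is not clipped. This gives $\operatorname{Gap}_h(\widehat x_T)\ge\gamma y_1$.

Now let $\delta=\gamma/4$. Let $Y'$ have $v=0$, $b=0$, $y_i=\delta\min\{1,(2N+1-i)/N\}$ and $z_{ij}=2f_i$. Then $W^{-1}Y'\in Q$. At $Y'$ we have $f_i=0$ for $i\le N$ and $f_i=\delta/N$ for $i>N$. Also $t=f$, $\omega=0$ and $p=0$.

By (8), the squared norm of the operator there is $\lesssim\gamma^2(1+\Lambda_N/N)\lesssim1$, so it is not clipped either. Both sums $\sum_it_if_i$ and $\sum_if_iy_i$, evaluated at $Y'$, are at most $\delta^2$. Therefore
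$$\langle G(Y'),X-Y'\rangle\ge\gamma\delta-2\delta^2-\gamma y_1=\gamma^2/8-\gamma y_1 .$$
Thus $\operatorname{Gap}_h(\widehat x_T)\ge\gamma^2/16$. With (8) and (9), this proves (2). The last assertion follows by taking $\widehat x_T=x_{T+1}$. ∎

## 4 Universal method with convergent test points

### 4.1 Analysis of the method

Rescale so that $D=1$. Fix $\tau\in(0,1]$ and an integer $\ell\ge1$. In this section $\lesssim$ hides constants that depend only on $\ell$.

The method nests $\ell$ inexact proximal point loops around an extragradient step. Its error criterion is of the hybrid proximal extragradient type (Monteiro and Svaiter, 2010). Regularization on several scales was used by Allen-Zhu (2018) and Chen and Luo (2024).

**Algorithm 1.** Choose $y\in Q$ and query $g(y)$. If $g(y)=0$, stay at $y$. Otherwise set $K=K_0$ and $L=K_0^\ell\|g(y)\|$, where $K_0=K_0(\ell)$ is a sufficiently large integer. Repeat the following phase.

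1. Put $\sigma=K^{-\tau\ell}$, $\theta=1-1/K$ and $r=\lceil3\ell K\ln K\rceil$.
2. Call $\mathrm{Prox}(\ell,y,y)$. If it returns $(x^+,y^+)$, set $y\leftarrow y^+$. If it aborts, set $L\leftarrow4^\ell L$.
3. Set $K\leftarrow2K$.

**Procedure** $\mathrm{Prox}(j,c,y)$, with center $c$ and starting point $y$. An abort ends all active calls.

- If $j=0$, query $g(y)$ and set $w=P_Q(c-g(y)/L)$. Abort if $\|w-y\|>K^2\sigma$. Otherwise query $g(w)$, and abort if $\|g(w)-g(y)\|>L\sigma$. Return $\big(P_Q(c-g(w)/L),\,w\big)$.
- If $j\ge1$, set $z_0=y_0=y$. For $i=0,\dots,r-1$, put $c_i=c/K+\theta z_i$ and $(z_{i+1},y_{i+1})=\mathrm{Prox}(j-1,c_i,y_i)$. Return $z_r$ and the average of $y_1,\dots,y_r$ with weights proportional to $\theta^{r-i}$.

Write $\mu_j=LK^{-j}$. Let $J_j(c)$ be the exact solution of the VI on $Q$ with operator $g+\mu_j(\cdot-c)$. The map $J_j$ is nonexpansive.

**Lemma 5.** *If $\mathrm{Prox}(j,c,y)$ returns $(x^+,y^+)$, then for all $u\in Q$,*
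$$\langle g(u)-\mu_j(c-x^+),y^+-u\rangle+\frac{\mu_j}2\|y^+-x^+\|^2\le L\sigma^2.\tag{10}$$
*Moreover, $\|x^+-y^+\|$ and $\|x^+-J_j(c)\|$ are at most $\sigma\sqrt{2L/\mu_j}$.*

*Proof.* For $j=0$, use monotonicity and the optimality conditions of the two projections. They bound the left side of (10) by
$$\langle g(w)-g(y),w-x^+\rangle-\tfrac L2\|w-x^+\|^2\le L\sigma^2/2 .$$
In general, the left side of (10) equals
$$\langle g(u),y^+-u\rangle+\frac{\mu_j}2\big(\|y^+-c\|^2-\|u-c\|^2+\|u-x^+\|^2\big).\tag{11}$$
Suppose that (11) is at most $\delta$ for calls of level $j-1$. Expanding $c_i$ and dropping a nonnegative term gives
$$\langle g(u),y_{i+1}-u\rangle+\frac{\mu_j}2\big(\|y_{i+1}-c\|^2-\|u-c\|^2\big)+\frac{K\mu_j}2\big(\|u-z_{i+1}\|^2-\theta\|u-z_i\|^2\big)\le\delta .$$
Average these inequalities with the weights $\theta^{r-1-i}/(K(1-\theta^r))$. The last terms telescope, so (11) is at most $\delta+L\theta^r$ at level $j$. Since $\ell\theta^r\le\ell K^{-3\ell}\le\sigma^2/2$, this proves (10).

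For the two distances, take $u=y^+$ in (10) and $u=J_j(c)$ in (11). ∎

Put $\eta=4^\ell L\sigma^2$. Call $v$ an *approximate value* at $y$ if $\langle g(u)-v,y-u\rangle\le\eta$ for all $u\in Q$. In that case
$$\operatorname{Gap}_g(y)\le\eta+\|v\|,\qquad\|y-J_j(c)\|\le\frac{\|\mu_j(c-y)-v\|}{\mu_j}+\sqrt{\frac\eta{\mu_j}}.\tag{12}$$
The second inequality follows by taking $u=J_j(c)$.

Each phase starts at a point with an approximate value of norm at most $2^\ell\mu_\ell$. Initially we can take $v=g(y)$. After a successful phase the claim follows from (10). After an abort, neither $\eta$ nor $\mu_\ell$ decreases.

**Lemma 6.** *Let $M=\max_Q\|g\|$. Every test point $x$ of a phase satisfies*
$$\operatorname{Gap}_g(x)\lesssim K^4\big(\mu_\ell+L\sigma^2+\sigma\sqrt{LM}+M\sigma\big).\tag{13}$$
*If the phase aborts, then $L\le H_\nu(g)K^2\sigma^{\nu-1}$ for every $\nu$.*

*Proof.* Put $E_j=\sqrt{2\eta\mu_j}$ and $B_j=2^\ell\mu_\ell+6KE_j$. We attach an approximate value $v$ to the starting point of each call. The first subcall inherits the value of its parent. Subcall $i\ge1$, of level $j$, receives $\mu_j(c_{i-1}-z_i)$ by (10). Define the *mismatch* of a call as $\|\mu_j(c-y)-v\|$.

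Consider a call of level $j+1$ with mismatch $m$. Its first subcall has the same mismatch. By Lemma 5 and (12),
$$\mu_j\|z_1-z_0\|\le m+2E_j,\qquad\mu_j\|z_{i+1}-z_i\|\le\theta\mu_j\|z_i-z_{i-1}\|+2E_j .$$
So $\mu_j\|z_{i+1}-z_i\|\le m+2KE_j$. The mismatch of subcall $i\ge1$ is
$$\mu_j\|c_i-c_{i-1}+z_i-y_i\|\le m+3KE_j .$$
Summing from the top level, all mismatches at level $j$ are at most $B_j$. It also follows that $\|y_i-y\|\le2rB_j/\mu_j$.

At the top level $c=y$. Below it,
$$\mu_j(c_i-y_i)=\mu_{j+1}(c-y_i)+(\mu_j-\mu_{j+1})(z_i-y_i).$$
Hence $\mu_j\|c-y\|\le3\ell rB_j$ and $\|v\|\le4\ell rB_j$ for every call of level $j$. These estimates use only completed calls, so they remain valid up to an abort.

A test point lies within $K^2\sigma+2\ell rB_j/\mu_j$ of the starting point of the active call of level $j$. The gap is $M$-Lipschitz and $r\lesssim K^2$. Therefore, for every $j$,
$$\operatorname{Gap}_g(x)\lesssim K^3\Big(1+\frac M{\mu_j}\Big)\big(\mu_\ell+\sigma\sqrt{L\mu_j}\big)+L\sigma^2+K^2M\sigma .$$
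If $M>L$, take $j=0$ and use $\mu_\ell\le L\sigma$. Otherwise take the largest $j\le\ell$ with $\mu_j\ge M$; then $\mu_j<KM$ or $j=\ell$. Each case gives (13).

At level $0$, let $p=J_0(c)$. For large $K_0$, (12) gives $\|y-p\|\le K^2\sigma/2$. Also $\|w-p\|\le\|g(y)-g(p)\|/L$. So either kind of abort yields two points at distance at most $K^2\sigma$ whose values differ by more than $L\sigma$. The Hölder condition now gives the last claim. ∎

Lemma 6 gives the convergence rate.

**Theorem 2.** *For every compact convex $Q$, every continuous monotone $g$ and every $\nu\in[0,1]$, the test points of Algorithm 1 satisfy*
$$\operatorname{Gap}_g(x_k)\le C_\ell\,H_\nu(g)\,k^{-\alpha_\tau(\nu)+7/\ell}\qquad\text{for all }k\ge1,$$
*where $C_\ell$ depends only on $\ell$.*

*Proof.* The initialization and Lemma 6 give $L\lesssim H_\nu K^2\sigma^{\nu-1}$ in every phase. Since $M\le H_\nu$, inequality (13) gives
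$$\operatorname{Gap}_g(x_k)\lesssim H_\nu K^6\big(\sigma^{\nu-1}K^{-\ell}+\sigma^{(1+\nu)/2}\big)\lesssim H_\nu K^{6-\ell\alpha_\tau(\nu)} .$$
A phase makes between $1$ and $2r^\ell$ oracle calls, so $k\lesssim K^{\ell+1}$. This proves the claim when $\ell\alpha_\tau(\nu)>6$. Otherwise it follows from $\operatorname{Gap}_g\le H_\nu$. ∎

### 4.2 The attainable rates

**Corollary 1.** *Let any two exponents of a set $S\subset[0,1]$ be linked; for example, $S=\{\nu,1\}$ or $S=[0,1/3]$. For a function $\alpha:S\to(0,1]$, the following are equivalent.*

*(i) For each $\varepsilon>0$, some deterministic method has rate $\alpha(\nu)-\varepsilon$ on every class $\nu\in S$.*

*(ii) There is $\tau\in(0,1]$ with $\alpha\le\alpha_\tau$ on $S$.*

*Proof.* Theorem 2 shows that (ii) implies (i). Conversely, put $\tau_\kappa=2\alpha(\kappa)/(1+\kappa)$. For $\nu,\kappa\in S$ we have $\zeta=\kappa$ in Theorem 1. Letting $\varepsilon\to0$ gives
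$$\alpha(\nu)\le1-(1-\nu)\min\{1,\tau_\kappa\}.$$
The case $\nu=\kappa$ shows that $\tau_\kappa\le1$. Now take $\tau=\sup_{\kappa\in S}\tau_\kappa$. ∎

For $S=\{\nu\}$, the best exponent is therefore $\alpha^*(\nu)=\frac{1+\nu}{3-\nu}$, reached at $\tau=\frac2{3-\nu}$.

**Corollary 2.** *For any $0\le\nu<\kappa\le1$ there is $\varepsilon>0$ such that no deterministic method has both rate $\alpha^*(\nu)-\varepsilon$ on class $\nu$ and rate $\alpha^*(\kappa)-\varepsilon$ on class $\kappa$.*

*Proof.* By Theorem 1 and continuity, it suffices to check that $a=\alpha^*(\kappa)$ gives $\tau>2/(3-\nu)$. For linked exponents, $\tau=2/(3-\kappa)$, and this is clear.

Otherwise put $p=1-\nu$, $q=1-\kappa$ and $b=1-\zeta=2p/(4-p)\le2p/3$. The required inequality becomes
$$2q^2-(p+b)q+2(p-b)>0 .$$
The discriminant of this quadratic in $q$ is at most $25p^2/9-16p/3<0$. ∎

## 5 Conclusion

For deterministic methods, the averaging step of a universal method cannot be removed without losing universality. Convergence of the test points on a smooth class restricts where the method may evaluate the operator, and this restriction slows it down on rougher classes.

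For the two extreme classes, the closure of the set of attainable pairs of positive test-point exponents is given by
$$\alpha(0)\le\tfrac13,\qquad\alpha(0)+\alpha(1)\le1 .$$
By comparison, averaged points reach the exponents $1/2$ and $1$ simultaneously.

For exponents that are not linked, we have shown that adaptation has a polynomial price, but we have not determined its exact size. Randomized methods and stochastic oracles are not covered.
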